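\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}

\title{A Short Proof of the Communication Limits of Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Feng's communication lower bounds for distributed PAC learning with malicious errors. For a class of VC-dimension $d$ and any constant error below $1/2$, two machines need $\Omega(d)$ bits and a chain of $k$ machines needs $\Omega(dk)$ bits, however many rounds they use. The proof takes the expectation of one elementary inequality. It also removes the factor $1/t^2$ from the original bound for $t$ rounds, and the factor $1/r$ from the space bound for $r$ passes. The original statements leave the error range and the network partly unspecified. We prove the bound for general networks in two forms, and give counterexamples to the unrestricted readings.
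\end{abstract}

\section{Introduction}
When training data are spread over several machines, the machine that must produce a classifier may have seen few of the examples. A streaming learner is in a similar position, since it ends with only what it has kept in memory. How many bits must reach such a learner? Can interaction reduce this number, and how does the total grow with the number of machines?

Feng \cite{feng} studied these questions for PAC learning with malicious errors \cite{valiant,kl}. Let $d$ be the VC-dimension, $\epsilon$ the required error and $\lambda<\epsilon$ the outlier rate. The main results of that paper, Theorems 1--4, are the communication bounds
\begin{equation}\label{eq:feng}
\Omega\left(\frac{1-\epsilon}{1-\lambda}\,\frac{d}{t^2}\right)\ \text{ for two machines},
\qquad
\Omega\left(\frac{1-2\epsilon}{1-\lambda}\,\frac{dk}{t^2}\right)\ \text{ for $k$ machines},
\end{equation}
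where $t\ge1$ is the number of rounds. The argument there treats one message by Yao's principle and an estimate of Hamming balls. It then uses round elimination to add rounds and symmetrization to add machines. In this work we obtain all four bounds at once, with none of these tools.

\subsection{Our Contributions}
We show that a machine without data must receive $\Omega(d)$ bits \emph{in expectation} before it can output a good hypothesis (Lemma~\ref{lem:main}). The proof uses a product of independent factors, a geometric series and two elementary bounds on the logarithm. It does not matter when the bits arrive, so rounds play no role. Expectations add, so the bound for $k$ machines follows by summation. The complete argument is in Appendix~\ref{sec:proofs}.

For every constant $\epsilon<1/2$ we obtain $\Omega(d)$ for two machines and $\Omega(dk)$ for $k$ machines. These imply \eqref{eq:feng}, whose other factors are at most $1$. The notation of \cite{feng} and its Appendix~B.1 place the $k$ machines on a chain, whereas its Section~3.1 discusses general message passing. We therefore prove $\Omega(dk)$ in each of the following settings:
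\begin{enumerate}
\item on a chain with one announcing machine, for every class (Theorem~\ref{thm:k}(a));
\item on any network where all machines announce, for every class (Theorem~\ref{thm:k}(b));
\item on any network with one announcing machine, in the worst case over classes of VC-dimension $d$ (Theorem~\ref{thm:worst}).
\end{enumerate}
The stronger readings are false, as Theorem~\ref{thm:upper} shows. The third statement does not hold for every class, the condition $\epsilon<1/2$ cannot be dropped, and the constants in \eqref{eq:feng} cannot be uniform as $\epsilon\to1/2$.

\subsection{Related Works}
Kremer, Nisan and Ron \cite{knr} bounded one-way communication by VC-dimension, and we use their hard instance, a randomly labeled shattered set. See \cite[Section 2.4]{rough} for the counting proof and \cite{bjks} for an entropy proof. Balcan \emph{et al.} \cite[Theorem 2]{bbfm} obtained $\Omega(d)$ for learning to error $\epsilon\le1/8$ by counting the hypotheses that a nearly uninformed machine can output. Their argument already ignores rounds. Daum\'e \emph{et al.} \cite[Theorem 3.4]{dpsv} gained a factor $k$ by leaving the inner machines of a chain empty. Adding expected costs over cuts is a standard method for networks \cite{crr,cr}.

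To combine these ideas one needs a bound on expected length that allows shared coins and a constant failure probability. We know two existing routes to it. The counting route estimates a Hamming ball, takes a union bound over short messages, and truncates to pass from maximum to expected length. The entropy route combines Fano's inequality for approximate recovery with the source coding bound, as Yang \cite[Lemmas 2.6 and 4.1]{yang} does for a different learning problem. Our proof replaces these steps by the single inequality \eqref{eq:key}, at the price of a worse constant. It needs no ball estimate, truncation, entropy or prefix code.

The content of Lemma~\ref{lem:main} is known in lossy compression, where sharper asymptotics are available \cite{kpv}. The devices in its proof are also classical. The product is the capital of Kelly's gambler \cite{kelly}, and weighting likelihood ratios by code length is the idea behind the pointwise coding converses of Barron \cite{barron} and Kontoyiannis \cite{kont}. Our contribution is the short derivation of \eqref{eq:feng} from them. Theorem~\ref{thm:worst} is a variant of the lower bound for thresholds of Feldman and Xiao \cite{fx}.

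\section{Problem Setup and Preliminaries}
\paragraph{Robust PAC Learning}
Let $\mathcal H$ be a class of functions $X\to\{\pm1\}$ with VC-dimension $d\ge1$. An instance consists of a target $c\in\mathcal H$ and a distribution $D$ on $X$. The oracles {\sc Pos} and {\sc Neg} sample $D$ conditioned on the respective label. An oracle whose label has probability zero returns a blank. On each call, with probability $\lambda$, an adversary may replace the answer.

The learner chooses how many examples to draw and may output any $h:X\to\{\pm1\}$. For every instance and adversary it must achieve
\[
\err(h):=\Pr_{x\sim D}[h(x)\ne c(x)]\le\epsilon
\]
with probability at least $p=1-\delta$, where $0<\delta<1$ is a constant. One may instead require error at most $\epsilon$ on each label separately \cite{kl}, or count outliers as mistakes and require $\lambda+(1-\lambda)\err(h)\le\epsilon$, as in the proofs of \cite{feng}. Both requirements imply ours, so the lower bounds cover them.

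\paragraph{Distributed and Online PAC Learning}
In distributed learning the examples are divided among machines $M_1,\dots,M_k$, $k\ge2$, and the guarantee must hold for every division. In online learning one machine makes $r$ passes over the examples with $s$ bits of memory. Its hypothesis is determined by its final memory and its coins.

\paragraph{Communication Protocols and Complexity}
Machines may use public and private coins. A machine's examples, its coins and the bits it has read determine its next action: send a bit to a specified neighbor, wait for a bit from a specified neighbor, or halt, possibly announcing a hypothesis. Thus, as usual, silence and timing carry no information. The announcing machines are fixed in advance. The \emph{cost} of a protocol is the expected total number of bits sent, maximized over instances, adversaries and divisions. A lower bound on this cost also bounds the worst-case number of bits.

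In all lower bounds we assume $0\le\lambda<\epsilon<1/2$ and write
\[
\gamma=\tfrac12-\epsilon,\qquad B=\max\left\{p\gamma^2d-4,\ p-\tfrac12\right\}.
\]
For constant $\epsilon$ and $p$ we have $B=\Omega(d)$ as $d\to\infty$. If $p>1/2$, the second term makes this hold for all $d\ge1$. For example, with the value $\delta=0.1$ suggested in \cite{feng}, we have $11B\ge B+4\ge0.9\gamma^2d$, so $B\ge\gamma^2d/13$.

\section{Main Results on Distributed Robust PAC Learning}
\subsection{Communication Models}
A \emph{network} is a graph on the machines whose edges are private two-way links. In the \emph{chain}, the links join $M_i$ to $M_{i+1}$. This includes the protocols $M_1\to\dots\to M_k$ and $M_1\leftrightarrow\dots\leftrightarrow M_k$. Unrestricted message passing corresponds to the complete graph, and the coordinator model to a star with an additional machine, without data, at the center.

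\subsection{Lower Bound for $t$-Round $2$-Machine Communication}
Label a shattered set at random and give the announcing machine no examples. Every string it might receive names a hypothesis. Let each of these hypotheses bet on the labels, with an initial capital that decreases exponentially in the length of its name. The bets are fair, so the expected total capital stays bounded. An accurate hypothesis multiplies its capital by $e^{\Omega(d)}$, so its name must be long on average.

\begin{theorem}[Lower Bound for $2$-Machine Protocols]\label{thm:two}
For every class of VC-dimension $d$, every $2$-machine learning protocol costs at least $B=\Omega(d)$, whatever its number of rounds.
\end{theorem}

This gives Theorems 1 and 2 of \cite{feng}.

\subsection{Lower Bound for $t$-Round $k$-Machine Communication}
If one machine holds all the examples, the same bound applies simultaneously to many disjoint parts of the traffic.

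\begin{theorem}[Lower Bound for $k$-Machine Protocols]\label{thm:k}
For every class of VC-dimension $d$ and any number of rounds, the following hold.
\begin{enumerate}
\item[(a)] On the chain, a protocol in which $M_j$ announces the hypothesis costs at least
\[
\max\{j-1,\,k-j\}\,B=\Omega(dk).
\]
\item[(b)] On any network, a protocol in which each of $M_1,\dots,M_k$ announces a hypothesis meeting the learning guarantee costs at least $(k-1)B=\Omega(dk)$.
\end{enumerate}
\end{theorem}

This gives Theorems 3 and 4 of \cite{feng} in these two settings. General networks with one announcing machine are treated in Appendices \ref{sec:other} and~\ref{sec:upper}.

\section{Online Robust PAC Learning}
The final memory of an online learner is itself a string that names the hypothesis, so no simulation by a distributed protocol is needed.

\begin{theorem}[Space Lower Bound for $r$-Pass Learning]\label{thm:online}
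For every class of VC-dimension $d$ and every $r$, an $r$-pass learner needs $s\ge B=\Omega(d)$ bits of memory.
\end{theorem}

This implies the bound $\Omega(\frac{1-\epsilon}{1-\lambda}\frac dr)$ of \cite[Theorem 6]{feng}.

\section{Conclusions}
One bound on the expected length of a hypothesis's name yields the two-machine, $k$-machine and online lower bounds, with no loss for rounds or passes. The adversary in the proof never alters an example. Since $\frac{1-\epsilon}{1-\lambda}$ lies between $1/2$ and $1$, the bounds \eqref{eq:feng} reflect a cost that is already present in learning without outliers.

\appendix
\section{Proofs of Main Results}\label{sec:proofs}
\subsection{Tools}
Fix shattered points $x_1,\dots,x_d$ and let $D$ be uniform on them. Draw $z\in\{\pm1\}^d$ uniformly and take a target with $c(x_i)=z_i$ for all $i$. The adversary leaves every example unchanged. For a hypothesis $g$, put $\sigma_i(g)=z_i\,g(x_i)$. Then, for every fixed $g$,
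\begin{equation}\label{eq:signs}
\sigma_1(g),\dots,\sigma_d(g)\ \text{ are independent fair signs, and }\ \sum_i\sigma_i(g)=(1-2\err(g))\,d.
\end{equation}
Let $\rho$ denote all the learner's coins, which are independent of $z$.

\begin{lemma}[Expected Length of a Name]\label{lem:main}
For each finite binary string $w$, let $h_w$ be a hypothesis determined by $w$ and $\rho$. Let $W$ be a random string, which may depend on $z$, $\rho$ and the examples. If $\Pr[\err(h_W)\le\epsilon]\ge p$, then $\E|W|\ge B$.
\end{lemma}

\begin{proof}
Define the positive random variables
\[
Y_w=\prod_{i=1}^d\bigl(1+\gamma\sigma_i(h_w)\bigr),\qquad S=\sum_w e^{-|w|}\,Y_w .
\]
By \eqref{eq:signs}, $\E[Y_w\mid\rho]=1$ for each fixed $w$. Hence $\E S=\sum_{\ell\ge0}(2/e)^\ell<4$.

Whenever $\err(h_W)\le\epsilon$, we have $\sum_i\sigma_i(h_W)\ge2\gamma d$. Using $u-u^2\le\ln(1+u)$ for $|u|\le1/2$, then $Y_W\le e^{|W|}S$ and $\ln S\le S$, we get
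\begin{equation}\label{eq:key}
\gamma^2d\ \le\ \sum_i\bigl(\gamma\sigma_i(h_W)-\gamma^2\bigr)\ \le\ \ln Y_W\ \le\ |W|+S .
\end{equation}
This holds with probability at least $p$, and $|W|+S$ is never negative. Taking expectations gives $p\gamma^2d\le\E|W|+4$.

The second term of $B$ is needed only for small $d$. A sum of independent fair signs is positive with probability at most $1/2$, so the hypothesis named by the empty string succeeds with probability at most $1/2$. Hence $\E|W|\ge\Pr[|W|\ge1]\ge p-1/2$.
\end{proof}

The convention about blanks is inessential. If both labels must occur, take $d\ge2$ and condition on $z$ being nonconstant. This at most doubles $\E S$ and preserves the symmetry $z\mapsto-z$, so the lemma holds with $8$ in place of $4$.

\subsection{Proof of the Lower Bounds, Theorems \ref{thm:two}--\ref{thm:online}}
\begin{proof}
We use the random instance above. A lower bound on the expected communication averaged over $z$ holds for some fixed $z$, and so bounds the cost.

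For Theorem~\ref{thm:k}(a), reverse the chain if necessary so that $j-1\ge k-j$, and give all examples to $M_1$. For $i<j$, let $W_i$ be the string of all bits sent from $M_i$ to $M_{i+1}$, over all rounds. The machines $M_{i+1},\dots,M_k$ have no input other than $\rho$ and $W_i$. Let $h_w$ be what $M_j$ announces when these machines are run with coins $\rho$ and incoming string $w$, with $h_w\equiv1$ if it announces nothing. The actual output is $h_{W_i}$, so Lemma~\ref{lem:main} gives $\E|W_i|\ge B$. Now sum over $i<j$. Theorem~\ref{thm:two} is the case $k=2$.

For Theorem~\ref{thm:k}(b), again give all examples to $M_1$. For $i\ge2$, let $W_i$ consist of the bits that $M_i$ reads, in the order it reads them. Its output is determined by $\rho$ and $W_i$, so $\E|W_i|\ge B$. Every bit has one recipient, so we may sum over $i\ge2$.

For Theorem~\ref{thm:online}, let $W$ be the final memory. Then $s\ge\E|W|\ge B$.
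\end{proof}

\section{Lower Bound for Other Communication Protocols}\label{sec:other}
If \eqref{eq:feng} is read as a worst-case statement over classes of VC-dimension $d$, it holds on every network, even with one announcing machine. As in \cite{fx}, the reason is that thresholds can require many bits of precision. The number of machines plays no real part.

\begin{theorem}[Lower Bound for the Hardest Class]\label{thm:worst}
For all $d\ge1$ and $k\ge2$ there is a finite class of VC-dimension $d$ for which every learning protocol, on any network of $k$ machines, costs at least $dk$.
\end{theorem}

\begin{proof}
Let $m=\lceil(dk+4)/(p\gamma^2)\rceil$. For $z\in\{\pm1\}^m$ and $1\le i\le m+1$, put $x_i(z)=\sum_{j<i}z_j2^{-j}$. On the set of all points $x_i(z)$ with $i\le m$, let $c_z(x)=1$ if $x<x_{m+1}(z)$ and $c_z(x)=-1$ otherwise. These thresholds have VC-dimension $1$. Adding $d-1$ new points, labeled in all possible ways, gives a class of VC-dimension $d$.

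Draw $z$ uniformly, take the target $c_z$ with label $1$ on the new points, and let $D$ be uniform on $x_1(z),\dots,x_m(z)$. The sum $\sum_{j=i}^m z_j2^{-j}$ has the sign of $z_i$, so $c_z(x_i(z))=z_i$. Since $x_i(z)$ depends only on $z_1,\dots,z_{i-1}$, the signs $z_i\,g(x_i(z))$ are independent and fair for every fixed $g$. Thus \eqref{eq:signs} holds with $m$ in place of $d$, and this is the only property of the instance used in Lemma~\ref{lem:main}.

Give all examples to a machine other than the announcing one. By the lemma, the announcing machine reads at least $p\gamma^2m-4\ge dk$ bits in expectation.
\end{proof}

\section{Upper Bounds for Communication Complexity}\label{sec:upper}
This appendix is not used in the lower bounds. It shows that their hypotheses cannot be removed.

\begin{theorem}[Upper Bounds for a Shattered Domain]\label{thm:upper}
Let $\lambda=0$, fix $\delta$, and let $\mathcal H$ consist of all functions on $d\ge2$ points. Suppose that only $M_k$ announces.
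\begin{enumerate}
\item[(i)] If every machine has a link to $M_k$, any fixed error $\epsilon>0$ is achieved in one round with $O(k+d\log d)$ bits.
\item[(ii)] On the chain $M_1\to\dots\to M_k$, error at most $\frac12-\frac1{8\sqrt d}$ is achieved with $O(k\log d)$ bits.
\end{enumerate}
\end{theorem}

Part (i), with $k=d$, rules out an $\Omega(dk)$ bound for every class under unrestricted message passing with one announcing machine. It is the usual sampling protocol; compare \cite[Theorem 1]{bbfm} and \cite[Corollary 3]{feng}. Part (ii) rules out $\Omega(d)$ for two machines when $\epsilon\ge1/2$. At $\epsilon=\frac12-\frac1{16\sqrt d}$ the quantity $(1-2\epsilon)dk$ has order $k\sqrt d$, so (ii) also shows that the constants in \eqref{eq:feng} must depend on $\epsilon$ near $1/2$.

\begin{proof}
Below, $q$ denotes the distribution of either oracle. An oracle that returns blanks contributes no error and is ignored.

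(i) Draw $n=\lceil d/(\epsilon\delta)\rceil$ examples from each oracle. Every machine sends its examples to $M_k$, followed by an end marker, and $M_k$ outputs a consistent hypothesis $h$. The expected $q$-mass of the unseen points is $\sum_xq_x(1-q_x)^n\le d/n$. Hence $\E\err(h)\le\epsilon\delta$, and Markov's inequality gives the claim.

(ii) Let $g$ be a uniformly random hypothesis and put $T=\sum_xq_x\,c(x)g(x)$, so that the error of $g$ under $q$ is $(1-T)/2$. The variable $T$ is symmetric, with $v:=\E T^2=\sum_xq_x^2\ge1/d$ and $\E T^4\le3v^2$. By Cauchy--Schwarz,
\[
\tfrac34v\ \le\ \E\bigl[T^2\,\mathbf 1\{T^2\ge v/4\}\bigr]\ \le\ \sqrt{3v^2\Pr[T^2\ge v/4]}.
\]
So $\Pr[T^2\ge v/4]\ge3/16$, and by symmetry $g$ has error at most $\frac12-\frac1{4\sqrt d}$ under $q$ with probability at least $3/32$. The two oracles have disjoint supports, so this holds for both with probability at least $(3/32)^2$. A public list of $N=O(1)$ independent random hypotheses therefore contains such a $g$ with probability at least $1-\delta/2$.

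Draw $n=\lceil256Nd/\delta\rceil$ examples from each oracle. The machines pass along $2N$ running totals, which count the mistakes of each listed hypothesis on each oracle's examples. This takes $O(\log d)$ bits per link. By Chebyshev's inequality, all $2N$ empirical errors are within $\frac1{16\sqrt d}$ of the true ones, except with probability at most $2N\cdot64d/n\le\delta/2$. Machine $M_k$ selects the hypothesis whose larger empirical error is smallest. With probability at least $1-\delta$, both its true errors are at most
\[
\frac12-\frac1{4\sqrt d}+\frac2{16\sqrt d}=\frac12-\frac1{8\sqrt d}.\qedhere
\]
\end{proof}

\end{document}
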